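\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The Cost of Locating a Lower Section}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For functions on $[0,1]^d$, $d\ge2$, with a known bound on their H\"older norm
of order $s>0$, we determine how many evaluations are needed to approximate a
lower section to within $\eps$ in the Hausdorff metric. Order $\eps^{-\alpha}$,
where $\alpha=\max\{d(d-s),d-1\}/s$, suffices outside a set of levels of
arbitrarily small prescribed measure, and for one function it is necessary at
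every level strictly between the infimum and the supremum. For $s\le1$, an
integral test identifies the rates attainable at almost every level. These
bounds limit the efficiency of the results on sections behind Bridges's
constructive version of Ekeland's principle.
\end{abstract}

\section{Introduction}

This article\footnote{MSC Classifications: 03F60, 68Q17, 65Y20. Keywords: lower
section, located set, oracle complexity, Ekeland.} concerns the numerical
content of a basic tool of constructive analysis. A constructive proof that a
set is compact must supply a finite $\eps$-approximation to it for each
$\eps>0$. Bridges \cite{Br} has obtained a constructive form of Ekeland's
variational principle \cite{Ek} from a nested sequence of compact
\textsc{lower sections}, sets of the form
\[
\Ls(f,\lambda)=\{x\in X:f(x)\le\lambda\}.
\]
Their compactness goes back to \textsc{Bishop's theorem}
\cite[Ch.~4, (4.9)]{BB}:

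\begin{quote}
If $f$ is a uniformly continuous real-valued function on a compact metric
space, then $\Ls(f,\lambda)$ is compact for all but countably many
$\lambda>\inf f$.
\end{quote}

\noindent
Bridges extends this to locally compact spaces and to the penalised functions
of Ekeland's principle \cite[Prop.~4, Cor.~5]{Br}. None of these results says
how much work an $\eps$-approximation takes. Since the level can be chosen
almost freely, one might hope that a good choice would make a section about as
cheap as the infimum. For a Lipschitz function on $[0,1]^d$, the infimum can be
found to within $\eps$ by $O(\eps^{-d})$ evaluations.

We show that for $d\ge3$ this hope is false. For each $d\ge2$ there is a
Lipschitz function on $[0,1]^d$ for which \emph{every} section at a level
strictly between the infimum and the supremum requires order
\[
\eps^{-d(d-1)}
\]
evaluations, for all small $\eps$. This holds for any procedure, even a
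randomised one, that is reliable on the whole Lipschitz class. More generally,
for H\"older smoothness $s>0$ the exponent is
\begin{equation}\label{alpha}
\alpha=\frac{\max\{d(d-s),\,d-1\}}{s}.
\end{equation}
An explicit procedure attains it, up to a constant factor at most levels for
each $\eps$, and up to a logarithmic factor at almost every level as
$\eps\to0$ (Theorem~\ref{main}). The exponent falls to that of a linear function
at $s=d-1+1/d$, before the threshold $s=d$ of Sard's theorem. For $s\le1$ we also
settle the logarithmic factor (Theorem~\ref{test}): in the Lipschitz case,
$O(\eps^{-d(d-1)}\log^{p}(1/\eps))$ evaluations suffice for every function at
almost every level if and only if $p>d-1$. The paper closes with the
consequence for the sections used in \cite{Br}.

The idea behind the exponent $d(d-s)/s$ is simple. There is room for about
$\eps^{-d}$ cubes of side $\eps$, on each of which $f$ is nearly constant, with
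these constants about $\eps^d$ apart. Whatever the level, one of the constants
lies just above it, and to exclude a hidden dip in that cube we must sample it
with mesh $\eps^{d/s}$.

The closest earlier work known to us is that of Bachoc, Cesari and
Gerchinovitz \cite{BCG1}. They seek a set lying between $\{f=\lambda\}$ and
$\{|f-\lambda|\le\eps\}$, and find the worst-case cost $\eps^{-d/s}$ for
$0<s\le2$. Such a set need not be close to the level set in the Hausdorff
metric. Bernard, Cohen, Guyader and Malrieu \cite{BCGM} approximate the
probability of a section of a Lipschitz function, under a hypothesis on the
volume near the level. Hausdorff rates are known for the statistical estimation
of density level sets, under a hypothesis on the behaviour of the density at
the chosen level \cite{SSN}. We impose no hypothesis of either kind. Our
procedure adapts the bisection scheme of \cite{BCG1}, and uses infima over small
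pieces as exceptional levels, as in the proof of Bishop's theorem. The
perturbation argument for lower bounds is standard; see \cite{BCG2} for its use
at a fixed function. Our hard functions are variants of Whitney's
counterexample \cite{Wh}.

We reason classically about procedures and their costs. Throughout, $d\ge2$,
$X=[0,1]^d$, and $\rho$ is the maximum metric. Cubes are closed and have edges
parallel to the axes, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$.
Write $s=q+\theta$, with $q\ge0$ an integer and $0<\theta\le1$. Let $\|f\|_s$ be
the maximum of the sup norms of the partial derivatives of $f$ of orders
$0,\dots,q$ and the $\theta$-H\"older constants of those of order $q$. Put
\[
\F_s=\{f\in C^q(X):\|f\|_s\le1\}.
\]
Thus $\F_1$ consists of the $1$-Lipschitz functions bounded by $1$. The signs
$\lesssim$ and $\gtrsim$ hide positive constants depending only on $d$ and $s$.
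We use the following terms.

\begin{itemize}
\item[$\blacktriangleright$] A \textsc{procedure} receives $\lambda\in\mathbb R$
and $\eps\in(0,1]$, and evaluates an unknown $f\in\F_s$ exactly at adaptively
chosen points. It may make random choices. If it stops, it returns a finite
subset of $X$.

\item[$\blacktriangleright$] Its answer is \textsc{wrong} if the Hausdorff
distance from that set to $\Ls(f,\lambda)$ exceeds $\eps$. The procedure is
\textsc{sound} if, for all $f\in\F_s$, $\lambda>\inf f$ and $\eps$, it returns
a wrong answer with probability at most $1/3$.

\item[$\blacktriangleright$] Its \textsc{cost} $T(f,\lambda,\eps)$ is the
expected number of evaluations, taken to be $\infty$ unless it stops with
probability $1$. Other computation is free.
\end{itemize}

\noindent
A procedure is allowed not to stop because Bishop's theorem has exceptional
levels. Finally, we need \textsc{Yomdin's theorem} on near-critical values
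(\cite{Y}; see also \cite[Ch.~1]{YC}):

\begin{quote}
Let $P$ be a polynomial of degree at most $n$ on $\mathbb R^m$, and let
$\gamma>0$. The values of $P$ at those points of a Euclidean ball of radius $r$
where $|\nabla P|\le\gamma$ can be covered by $N$ intervals of length $\gamma r$,
where $N$ depends only on $m$ and $n$.
\end{quote}

\section{Sections and Their Cost}

We begin with sections of polynomials. The proof uses the familiar passage,
due to Ioffe \cite{Io}, from Ekeland's principle to a distance estimate.

\begin{proposition}\label{poly}
Let $P$ be a polynomial of degree at most $n$, let $C$ be a cube of side $t$, and
let $\tau,h>0$. There is a finite union $E$ of intervals, with
$|E|\le K(d,n)\,\tau(1+t/h)$, such that for $\lambda\notin E$, each $x\in C$ with
$P(x)\le\lambda+\tau$ is within $h$ of some $y\in C$ with $P(y)\le\lambda-\tau$.
\end{proposition}

\begin{proof}
Put $\gamma=2\tau/h$. Each $y\in C$ lies in the relative interior of exactly one
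of the $3^d$ faces of $C$, counting $C$ itself and its vertices. Call $y$ nearly
critical if $|\partial_iP(y)|\le\gamma$ for each coordinate direction parallel
to that face; every vertex is nearly critical. By Yomdin's theorem on each face
of positive dimension, the values of $P$ at nearly critical points are covered
by closed intervals of length $d\gamma t$, whose number is bounded in terms of
$d$ and $n$. Extend each by $\tau$ at both ends, and let $E$ be their union.

Suppose that $\lambda\notin E$, $x\in C$ and $P(x)\le\lambda+\tau$. Let $y$
minimise $\max\{P,\lambda-\tau\}+\gamma\rho(x,\cdot)$ over $C$. Comparison with
$x$ gives
\[
\max\{P(y),\lambda-\tau\}+\gamma\rho(x,y)\le\lambda+\tau,
\]
so $\rho(x,y)\le h$ and $P(y)\le\lambda+\tau$. If $P(y)>\lambda-\tau$, then
minimality and the triangle inequality give $P(z)\ge P(y)-\gamma\rho(y,z)$ for all
$z\in C$ near $y$. Then $y$ is nearly critical and $\lambda\in E$, a
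contradiction. Hence $P(y)\le\lambda-\tau$.
\end{proof}

We next describe a deterministic procedure $\PP$. For a dyadic cube $C\subset X$
of side $t$, let $P_C$ be the polynomial, of degree at most $q$ in each
variable, that interpolates $f$ on a fixed product grid of $(q+1)^d$ points
scaled to $C$. Interpolation reproduces Taylor polynomials of degree $q$, and
its operator norm does not depend on $C$. So there is $A=A(d,s)\ge1$ such that
$|f-P_C|\le At^s$ on $C$ for all $f\in\F_s$. Define
\[
I_C=\{x\in C:P_C(x)\le\lambda-At^s\},\qquad
O_C=\{x\in C:P_C(x)\le\lambda+At^s\}.
\]
Then $I_C\subset C\cap\Ls(f,\lambda)\subset O_C$.

Let $h$ be the largest power of $2$ with $3h\le\eps$, so that $\eps<6h$. Call the
dyadic cubes of side $h$ \textsc{blocks}, and put $m_B=\inf f(B)$ for each block
$B$. Initially $X$ is the only active cube, and $I$ is empty. At each stage,
$\PP$ first computes $P_C$ for all the active cubes $C$ and adds their sets
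$I_C$ to $I$. It then declares an active cube $C$ \textsc{settled} if
\begin{itemize}
\item[(a)] every point of $O_C$ is within $h$ of a point of $I_C$, or
\item[(b)] $C$ is contained in a block, and some point of that block is within
$h$ of a point of $I$.
\end{itemize}
Each unsettled active cube is subdivided into $2^d$ dyadic cubes, and these are
the active cubes of the next stage. When none remain, $\PP$ returns a finite
subset of $I$ that comes within $h$ of every point of $I$.

\begin{proposition}\label{proc}
For $f\in\F_s$ and $\lambda>\inf f$, the procedure $\PP$ never returns a wrong
answer. If $\delta>0$ and $|\lambda-m_B|\ge\delta$ for every block $B$, then
$\PP$ stops, and every cube that it subdivides has side at least
\[
t_\delta=\min\{h,(\delta/2A)^{1/s}\}.
\]
\end{proposition}

\begin{proof}
We always have $I\subset\Ls(f,\lambda)$. If $\PP$ stops, then each
$x\in\Ls(f,\lambda)$ lies in a settled cube $C$, and hence in $O_C$. By (a) or
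(b), $x$ is within $2h$ of $I$, and so within $3h\le\eps$ of the returned set.

Now let $C$ be active, with side $t<t_\delta$. Then $C$ lies in a block $B$, and
$|\lambda-m_B|>2At^s$. If $m_B>\lambda+2At^s$, then $O_C$ is empty and (a) holds.
Otherwise choose $y\in B$ with $f(y)=m_B<\lambda-2At^s$, and a dyadic cube
$C'\subset B$ of side $t$ containing $y$. If $C'$ is active, then
$y\in I_{C'}\subset I$. If not, then some ancestor $C''$ of $C'$ was settled
earlier. If it was settled by (a), then $y$, which belongs to $O_{C''}$, is
within $h$ of $I$. If it was settled by (b), then the block concerned was $B$.
In all three cases (b) holds for $C$. Thus no cube of side less than $t_\delta$
is subdivided, and $\PP$ stops.
\end{proof}

Note that $\PP$ returns points of the section itself, as Bishop's definition of
an approximation requires, and that
\begin{equation}\label{count}
T(f,\lambda,\eps)\lesssim1+\#\{\text{cubes subdivided by }\PP\}.
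\end{equation}

Turning to lower bounds, fix a smooth $b:\mathbb R^d\to[0,1]$ with $b(0)=1$ and
with compact support in $(-1,1)^d$. There is $\Lambda=\Lambda(d,s)\ge1$ such that
$\|b((\cdot-p)/t)\|_s\le\Lambda t^{-s}$ for all $p\in X$ and $0<t\le1$.

\begin{proposition}\label{hide}
Let $\|f\|_s\le1/2$, $\lambda>\inf f$, $0<\beta\le1/(2\Lambda)$, and
$t=(2\Lambda\beta)^{1/s}$. Let $S\subset X$ be a finite set whose points are at
least $2t$ apart, such that
\[
f(p)\le\lambda+\beta\quad\text{and}\quad\rho(p,\Ls(f,\lambda))>2\eps
\qquad(p\in S).
\]
Then every sound procedure has $T(f,\lambda,\eps)\ge\#S/3$.
\end{proposition}

\begin{proof}
We may assume that $T=T(f,\lambda,\eps)$ is finite and $S$ is nonempty. The open
balls of radius $t$ about the points of $S$ are disjoint. So, for some $p\in S$,
the procedure evaluates $f$ in the ball about $p$ with probability at most
$T/\#S$. The function $f_p=f-\beta\, b((\cdot-p)/t)$ belongs to $\F_s$, agrees
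with $f$ outside that ball, and satisfies $\inf f_p<\lambda$ and
$f_p(p)\le\lambda$. Since $\rho(p,\Ls(f,\lambda))>2\eps$, an answer that is right
for $f$ is wrong for $f_p$. A run on $f$ that avoids the ball is also a run on
$f_p$. Hence the procedure returns a wrong answer for $f_p$ with probability at
least $2/3-T/\#S$, and soundness gives $T\ge\#S/3$.
\end{proof}

The same proof works if an evaluation reveals $f$ on an arbitrarily small
neighbourhood of the chosen point. Access to derivatives would therefore not
affect any of our lower bounds.

To construct hard functions, put $M=3^d$ and
\[
r_n=3^{-n}\,\frac{n+2}{2n+2},\qquad\text{so that}\qquad
\tfrac12\,3^{-n}<r_n\le3^{-n}.
\]
We attach a cube $Q_u$ of side $r_{|u|}$ to each finite word $u$ on the alphabet
$\{0,\dots,M-1\}$, where $|u|$ is the length of $u$. Let $Q_\varnothing=X$. Given
$Q_u$ with $|u|=n-1$, cut it into $M$ congruent cubic cells, numbered so that
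\emph{the central cell has number} $0$. Let $Q_{ui}$ be the cube of side $r_n$
concentric with cell $i$. The margin between $Q_{ui}$ and the boundary of its
cell is
\begin{equation}\label{margin}
\frac12\Bigl(\frac{r_{n-1}}3-r_n\Bigr)=\frac{3^{-n}}{4n(n+1)}.
\end{equation}
Call a family of intervals $J_u=[a_u,a_u+\ell_u]$, with $\ell_u\ge0$,
\textsc{admissible} if there is $\kappa\ge0$ such that for all $u$ and $i$,
\[
J_\varnothing=[0,1],\qquad J_{ui}\subset J_u,\qquad a_{u0}=a_u,\qquad
\ell_u\le(|u|+1)^{\kappa}M^{-|u|}.
\]

\begin{proposition}\label{whitney}
For each admissible family there is $g:X\to[0,1]$ such that $\inf g=0$,
$g(Q_u)\subset J_u$ for every $u$, and $\|g\|_s<\infty$ for every $s<d$.
\end{proposition}

\begin{proof}
For $|u|=n\ge1$, use (\ref{margin}) to choose a smooth $\varphi_u:X\to[0,1]$ that
equals $1$ on $Q_u$, is supported in the interior of the cell containing $Q_u$,
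and has derivatives of each order $j$ bounded by $K(d,j)(3^nn^2)^j$. Write $u^-$
for $u$ without its last letter, and put
\[
g=\sum_{n\ge1}g_n,\qquad g_n=\sum_{|u|=n}(a_u-a_{u^-})\varphi_u.
\]
The terms of $g_n$ have disjoint supports, and their coefficients lie between
$0$ and $n^\kappa M^{1-n}$. Interpolating between the bounds on the derivatives of
orders $q$ and $q+1$, we obtain
\[
\|g_n\|_s\lesssim n^\kappa M^{-n}(3^nn^2)^s=n^{\kappa+2s}\,3^{-n(d-s)}.
\]
This is summable when $s<d$.

Let $x\in Q_u$. Whenever $x\in Q_v$, the sum of $g_n(x)$ over $n\le|v|$ is $a_v$.
If $x\in Q_v$ for arbitrarily long extensions $v$ of $u$, then $g(x)$ is a limit
of points $a_v\in J_u$. Otherwise let $v$ be the longest extension of $u$ with
$x\in Q_v$. Then $g_n(x)=0$ for $n>|v|+1$, and $g(x)$ is a convex combination of
$a_v$ and some $a_{vi}$. In either case $g(x)\in J_u$. Taking $u=0\cdots0$ shows
that $\inf g=0$.
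\end{proof}

\begin{corollary}\label{flat}
Let $s<d$, let $g$ be as in Proposition~\ref{whitney}, and let $f=\sigma g$,
where $0<\sigma\le1/(4\Lambda)$ and $\|f\|_s\le1/2$. Let $|u|=m$, and let $v$ be
$u$ followed by at least two zeros. Suppose that
\[
0<\mu<a_u,\qquad a_u+\ell_v\le\mu+\beta,\qquad 0<\beta\le2,\qquad
0<\eps\le3^{-m}/20.
\]
Then every sound procedure has
$T(f,\sigma\mu,\eps)\gtrsim M^{-|v|}\beta^{-d/s}$.
\end{corollary}

\begin{proof}
Since $g\ge a_u>\mu$ on $Q_u$, that cube misses $\Ls(f,\sigma\mu)$. The cube $Q_v$
is concentric with $Q_u$, so the distance from each of its points to the section
is at least
\[
\tfrac12(r_m-r_{m+2})>3^{-m}\bigl(\tfrac14-\tfrac1{18}\bigr)>2\eps.
\]
Also $a_v=a_u$, so $f\le\sigma\mu+\sigma\beta$ on $Q_v$. Apply
Proposition~\ref{hide}, with $\sigma\beta$ in place of $\beta$, to a grid $S$ of
spacing $2t$ in $Q_v$. Here $t=(2\Lambda\sigma\beta)^{1/s}\le\beta^{1/s}$, and we
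can take
\[
\#S\ge(r_{|v|}/2t)^d\ge4^{-d}M^{-|v|}\beta^{-d/s}.\qedhere
\]
\end{proof}

We can now determine the exponent.

\begin{theorem}\label{main}
Let $d\ge2$ and $s>0$, and define $\alpha$ by \emph{(\ref{alpha})}.
\begin{itemize}
\item[\emph{(i)}] For each $f\in\F_s$ and all $\eps,\eta\in(0,1]$, the procedure
$\PP$ satisfies
\[
T(f,\lambda,\eps)\lesssim\eta^{-1-d/s}\,\eps^{-\alpha}
\]
for all $\lambda$ outside a set of measure at most $\eta$. For each $f\in\F_s$
and almost every $\lambda$, its cost is
$O(\eps^{-\alpha}\log^{2+2d/s}(1/\eps))$ as $\eps\to0$.

\item[\emph{(ii)}] There is a nonconstant $f\in\F_s$ with the following
property. Whenever $\inf f<\lambda<\sup f$, there is $\eps_\lambda>0$ such that
every sound procedure has
\[
T(f,\lambda,\eps)\gtrsim\eps^{-\alpha}\qquad(0<\eps<\eps_\lambda).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\delta=\eta h^d/4$. There are $h^{-d}$ blocks, so the set $Z$ of levels
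at distance less than $\delta$ from some $m_B$ has measure at most $\eta/2$.

Consider a dyadic cube $C$ of side $t$; its polynomial $P_C$ does not depend on
$\lambda$. If (a) fails for $C$, then $\lambda$ belongs to the set given by
Proposition~\ref{poly} for $P=P_C$ and $\tau=At^s$. It also belongs to
$[\min_CP_C-At^s,\,\max_CP_C+At^s]$, since otherwise $O_C=\varnothing$ or $I_C=C$.
That interval has length $\lesssim t^{\min\{s,1\}}$. So the intersection $E_C$ of
these two sets satisfies
\[
|E_C|\lesssim\min\bigl\{t^{\min\{s,1\}},\ t^s(1+t/h)\bigr\}.
\]
Let $N(\lambda)$ be the number of dyadic cubes $C$ of side at least $t_\delta$
with $\lambda\in E_C$. By Proposition~\ref{proc} and (\ref{count}),
$T\lesssim1+N(\lambda)$ for $\lambda\notin Z$. We claim that
\begin{equation}\label{mean}
\int_{\mathbb R}N(\lambda)\,d\lambda\lesssim\eta^{-d/s}h^{-\alpha}.
\end{equation}
There are $t^{-d}$ cubes of side $t$, and we sum their contributions over dyadic
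$t\in[t_\delta,1]$. If $s<d$, then $t_\delta=(\delta/2A)^{1/s}$, so
\begin{equation}\label{fine}
\sum_{t\ge t_\delta}t^{s-d}\lesssim\delta^{1-d/s}\lesssim
\eta^{-d/s}h^{-d(d-s)/s}.
\end{equation}
This proves (\ref{mean}) when $s\le1$. For $s>1$ we distinguish three ranges.
\begin{itemize}
\item For $t\ge h^{1/s}$, the contribution is
$\lesssim\sum t^{1-d}\lesssim h^{-(d-1)/s}$.

\item For $h<t<h^{1/s}$, it is $\lesssim h^{-1}\sum t^{s+1-d}$. If $s>d-1$, this
is $\lesssim h^{-(d-1)/s}$. If $s\le d-1$, it is
$\lesssim h^{s-d}\log(1/h)\lesssim h^{-d(d-s)/s}$, because $d/s>1$.

\item For $t_\delta\le t\le h$, it is $\lesssim\sum t^{s-d}$. If $s<d$, use
(\ref{fine}). If $s\ge d$, each term is at most $1$, and the number of terms is
$\lesssim\log(1/\eta h)\lesssim\eta^{-d/s}h^{-(d-1)/s}$.
\end{itemize}
Thus (\ref{mean}) holds. By Markov's inequality,
$N(\lambda)\lesssim\eta^{-1-d/s}h^{-\alpha}$ outside a set of measure at most
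$\eta/2$, which proves the first assertion. The run of $\PP$ depends on $\eps$
only through $h$. Taking $\eta=n^{-2}$ when $h=2^{-n}$, we obtain the second
assertion from the Borel--Cantelli lemma.

(ii) Suppose first that $\alpha=(d-1)/s$, and take $f(x)=x_1/2$. Let
$0<\lambda<1/2$. For small $\eps$, apply Proposition~\ref{hide}, with
$\beta=2\eps$, to a grid of spacing $2t$ on the slice
$\{x\in X:x_1=2\lambda+3\eps\}$. We can take this grid to have at least
$(2t)^{1-d}\gtrsim\eps^{-(d-1)/s}$ points, as required.

Otherwise $\alpha=d(d-s)/s$ and $s<d$. Use the admissible family
\[
a_u=\sum_{j=1}^{|u|}u_jM^{-j},\qquad\ell_u=M^{-|u|},
\]
and take $f=\sigma g$ as in Corollary~\ref{flat}. Then $\inf f=0$ and
$\sup f=\sigma$. Let $\lambda=\sigma\mu$ with $0<\mu<1$, and let $m$ be the largest
integer with $3^{-m}\ge20\eps$, so that $3^{-m}<60\eps$. For small $\eps$ we have
$\mu<1-M^{-m}$. There is then a word $u$ of length $m$ with
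$0<a_u-\mu\le M^{-m}$. Corollary~\ref{flat}, with $v=u00$ and $\beta=2M^{-m}$,
gives
\[
T(f,\lambda,\eps)\gtrsim M^{m(d/s-1)}=3^{m\alpha}\gtrsim\eps^{-\alpha}.\qedhere
\]
\end{proof}

Some loss is unavoidable when we pass from most levels at a given accuracy to
almost every level at all accuracies, at least if $s\le d-1+1/d$. The next
theorem shows this, and identifies the loss exactly when $s\le1$.

\begin{theorem}\label{test}
Let $d\ge2$, let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and put
\[
\Omega=\int_0^1\frac{\omega(r)}{r^{d+1}}\,dr.
\]
\begin{itemize}
\item[\emph{(i)}] If $0<s\le1$ and $\Omega<\infty$, then for each $f\in\F_s$ and
almost every $\lambda$, the cost of $\PP$ is $O(\omega(\eps)^{1-d/s})$ as
$\eps\to0$.

\item[\emph{(ii)}] If $0<s<d$ and $\Omega=\infty$, then there is a nonconstant
$f\in\F_s$ such that, for every sound procedure and every $\lambda$ with
$\inf f<\lambda<\sup f$,
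\[
\limsup_{\eps\to0}\ T(f,\lambda,\eps)\,\omega(\eps)^{d/s-1}=\infty.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\Omega<\infty$, the sum of $h^{-d}\omega(6h)$ over dyadic $h\le1$
converges. By the Borel--Cantelli lemma, almost every $\lambda$ satisfies
\[
|\lambda-m_B|\ge\delta\equiv\omega(6h)\quad\text{for every block }B,
\]
once $h$ is small enough. For small $h$ we also have $\delta\le h^d$, so that
$t_\delta=(\delta/2A)^{1/s}$. Moreover, the bounded monotone function
$\lambda\mapsto\operatorname{vol}\Ls(f,\lambda)$ is differentiable almost
everywhere. Hence for almost every $\lambda$ there is $H<\infty$ with
\[
\operatorname{vol}\{x\in X:|f(x)-\lambda|\le\tau\}\le H\tau\qquad(\tau>0).
\]
Fix $\lambda$ with both properties. As $s\le1$, each $P_C$ is constant. If a cube
$C$ of side $t$ is subdivided, then (a) fails, so $|P_C-\lambda|\le At^s$ and
$|f-\lambda|\le2At^s$ throughout $C$. There are therefore at most $2AHt^{s-d}$
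such cubes. By Proposition~\ref{proc} and (\ref{count}), for small $\eps$,
\[
T(f,\lambda,\eps)\lesssim1+H\sum_{t\ge t_\delta}t^{s-d}
\lesssim(1+H)\,\delta^{1-d/s}\le(1+H)\,\omega(\eps)^{1-d/s}.
\]

(ii) For $k,m\ge1$ put
\[
\delta_{k,m}=M^{-k^2}\min\{\omega(3^{-m}/20),\,M^{-m}\}.
\]
Since $\Omega=\infty$, the series $\sum_mM^m\omega(3^{-m}/20)$ diverges. It still
diverges when its terms are truncated at $1$, so
\begin{equation}\label{div}
\sum_mM^m\delta_{k,m}=\infty\qquad\text{for each }k.
\end{equation}

We build an admissible family by leaving gaps between intervals. For
$0\le w\le\ell_u/(M-1)$, to \emph{split $J_u$ with gap $w$} is to set
\[
\ell_{ui}=\frac{\ell_u-(M-1)w}{M},\qquad a_{ui}=a_u+i(\ell_{ui}+w)
\qquad(0\le i<M).
\]
The half-open interval $[a_u,a_u+\ell_u)$ is then the union of the intervals
$[a_{ui},a_{ui}+\ell_{ui})$ and the gaps $[a_{ui}-w,a_{ui})$, $i\ge1$.

Call a word \emph{idle} if its letters in positions $2,4,8,\dots$, so far as they
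exist, are all $0$. Otherwise its \emph{rank} is the least $k\ge1$ for which its
letter in position $2^k$ is nonzero. Start with $J_\varnothing=[0,1]$. Given $J_u$
with $|u|=m-1$, proceed as follows.
\begin{itemize}
\item If $u$ is idle and $m\in\{2,4,8,\dots\}$, set $J_{ui}=J_u$ for every $i$.
\item If $u$ is idle and $m\notin\{2,4,8,\dots\}$, split $J_u$ with gap $0$.
\item If $u$ has rank $k$, split $J_u$ with gap
$\min\{\delta_{k,m},\,\ell_u/(M-1)\}$.
\end{itemize}
Each split divides the length of the interval by at least $M$. Along a nonempty
word $u$ the first rule is used at most $\log_2|u|$ times, so the family is
admissible with $\kappa=\log_2M$. Along a word of rank $k$ it is used exactly $k$
times, so
\begin{equation}\label{rank}
\ell_v\le M^{k-|v|}\qquad\text{if $v$ has rank }k.
\end{equation}
Take $f=\sigma g$ as in Corollary~\ref{flat}. The half-open intervals of the idle
words of any given length cover $[0,1)$. In particular $\sup f=\sigma$, while
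$\inf f=0$.

Fix $\mu\in(0,1)$ and $k\ge1$. Then $\mu$ lies in the half-open interval of an
idle word of length $2^k-1$. Appending the letter $1$ gives a word of rank $k$
with the same interval. Follow $\mu$ through the successive splittings of this
interval, and suppose that it never falls into a gap. Then the lengths $\ell_m$
of the intervals containing it all stay positive. So the gap used at step $m$ is
always $\delta_{k,m}$, and
\[
M^m\ell_m=M^{m-1}\ell_{m-1}-(M-1)M^{m-1}\delta_{k,m}\qquad(m>2^k).
\]
By (\ref{div}) the left-hand side eventually becomes negative, which is
impossible. Hence there is a word $u$ of rank $k$ and length $m>2^k$ with
\[
0<a_u-\mu\le\delta\equiv\delta_{k,m}.
\]

Let $n$ be the least integer with $M^{k-n}\le\delta$. Since
$\delta\le M^{-k^2-m}$, we have $n\ge m+2$; and by minimality,
$M^{-n}>M^{-k-1}\delta$. Extend $u$ by zeros to a word $v$ of length $n$. By
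(\ref{rank}), $a_u+\ell_v\le\mu+2\delta$. Corollary~\ref{flat}, with
$\beta=2\delta$ and $\eps_k=3^{-m}/20$, now gives
\[
T(f,\sigma\mu,\eps_k)\gtrsim M^{-k}\delta^{1-d/s}
\ge M^{k^2(d/s-1)-k}\,\omega(\eps_k)^{1-d/s}.
\]
As $k\to\infty$, we have $\eps_k\to0$ and $M^{k^2(d/s-1)-k}\to\infty$.
\end{proof}

Taking $s=1$ and $\omega(r)=r^d\log^{-p/(d-1)}(e/r)$ on $(0,1]$, for $p\ge0$, gives
the threshold $p>d-1$ stated in the introduction. For $s>1$ we have not
determined the exact logarithmic factor at almost every level.

Finally we return to Ekeland's principle. For $x_0\in X$ and $c>0$, write
$\tilde f=f+c\rho(\cdot,x_0)$. The conclusion of \cite[Thm.~7]{Br} is that there
is a point $v$ with
\begin{equation}\label{evp}
f(v)+c\rho(v,x_0)\le f(x_0),\qquad
f(v)<f(x)+c\rho(v,x)+\eps\quad(x\ne v).
\end{equation}
Its proof starts from a section $\Ls(\tilde f,f(x_0)-\eps_0)$, where $\eps_0>0$
is chosen to avoid the exceptional levels.

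\begin{corollary}\label{ekeland}
Let $d\ge2$, $s=1$, $x_0\in X$ and $0<c\le1/2$.
\begin{itemize}
\item[\emph{(i)}] There is $f\in\F_1$, with $\tilde f$ nonconstant, such that
whenever $\inf\tilde f<\lambda<\sup\tilde f$ and $\eps$ is small enough,
approximating $\Ls(\tilde f,\lambda)$ to within $\eps$ costs
$\gtrsim\eps^{-d(d-1)}$ evaluations. This holds for every procedure that is sound
for the sections of the penalised functions arising from $\F_1$.

\item[\emph{(ii)}] For every $f\in\F_1$, a point satisfying \emph{(\ref{evp})}
can be found with $O(\eps^{-d})$ evaluations.
\end{itemize}
\end{corollary}

\begin{proof}
For $\phi\in\F_1$, the function $f=\phi/2-c\rho(\cdot,x_0)$ belongs to $\F_1$. Each
of its values can be computed from one value of $\phi$, and
$\Ls(\tilde f,\lambda/2)=\Ls(\phi,\lambda)$. A procedure as in (i) therefore
yields a sound procedure for $\F_1$, and Theorem~\ref{main}(ii) applies.

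For (ii), take a set of $O(\eps^{-d})$ points that contains $x_0$ and comes within
$\eps/2$ of every point of $X$. Let $v$ minimise $\tilde f$ on this set. Then
$\tilde f(v)\le\tilde f(x_0)=f(x_0)$. Since $\tilde f$ is $3/2$-Lipschitz, also
$\tilde f(v)<\tilde f(x)+\eps$ for every $x\in X$. The triangle inequality now
gives (\ref{evp}).
\end{proof}

For the function in (i), every choice of $\eps_0>0$ with
$f(x_0)-\eps_0>\inf\tilde f$ gives one of the hard sections. So for $d\ge3$, the
cost of approximating that section has a strictly larger exponent than the cost
of finding the approximate Ekeland point itself.

\begin{thebibliography}{99}

\bibitem{BCG1} F.~Bachoc, T.~Cesari and S.~Gerchinovitz, `The sample complexity
of level set approximation', \emph{Proc.\ AISTATS 2021}, PMLR \textbf{130}, 2021.
arXiv:2010.13405.

\bibitem{BCG2} F.~Bachoc, T.~Cesari and S.~Gerchinovitz, `Instance-dependent
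bounds for zeroth-order Lipschitz optimization with error certificates', 2021.
arXiv:2102.01977.

\bibitem{BCGM} L.~Bernard, A.~Cohen, A.~Guyader and F.~Malrieu, `Recursive
estimation of a failure probability for a Lipschitz function', 2021.
arXiv:2107.13369.

\bibitem{BB} E.~Bishop and D.S.~Bridges, \emph{Constructive Analysis},
Grundlehren der math.\ Wissenschaften \textbf{279}, Springer, 1985.

\bibitem{Br} D.S.~Bridges, `A constructive version of Ekeland's variational
principle', 2026. arXiv:2606.10339.

\bibitem{Ek} I.~Ekeland, `On the variational principle', \emph{J.\ Math.\ Anal.\
Appl.} \textbf{47}, 324--353, 1974.

\bibitem{Io} A.D.~Ioffe, `Regular points of Lipschitz functions', \emph{Trans.\
Amer.\ Math.\ Soc.} \textbf{251}, 61--69, 1979.

\bibitem{SSN} A.~Singh, C.~Scott and R.~Nowak, `Adaptive Hausdorff estimation of
density level sets', \emph{Ann.\ Statist.} \textbf{37}, 2760--2782, 2009.

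\bibitem{Wh} H.~Whitney, `A function not constant on a connected set of critical
points', \emph{Duke Math.\ J.} \textbf{1}, 514--517, 1935.

\bibitem{Y} Y.~Yomdin, `The geometry of critical and near-critical values of
differentiable mappings', \emph{Math.\ Ann.} \textbf{264}, 495--515, 1983.

\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in
Smooth Analysis}, Lecture Notes in Math.\ \textbf{1834}, Springer, 2004.

\end{thebibliography}

\end{document}
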